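# ON A SHORT PROOF OF CRAMÉR-RAO BOUND SATURATION IN SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Koochakzadeh and Pal: in Sparse Bayesian Learning (SBL), the Cramér-Rao Bound (CRB) for a nonzero hyper-parameter stays above a positive floor that depends on neither the dictionary nor the number of measurements. The CRB is the variance of a certain quadratic statistic. Conditioned on one signal entry, this statistic averages to the squared magnitude of that entry plus a constant, and the theorem follows because averaging cannot increase variance. No entry of the Fisher Information Matrix is evaluated, and no matrix inversion identity is used. The same argument yields the known bounds for the zero hyper-parameters.

***Index Terms*—** Sparse Bayesian Learning, Cramér-Rao Bounds, hyper-parameter estimation, quadratic statistics, conditional expectation.

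## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) [1] recovers a signal $\mathbf{x}\in\mathbb{F}^N$, where $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$, from

$$\mathbf{y}=\mathbf{A}\mathbf{x}+\mathbf{w}, \tag{1}$$

with a known dictionary $\mathbf{A}\in\mathbb{F}^{M\times N}$ and noise $\mathbf{w}$. Each entry $x_i$ is modeled as a Gaussian variable whose variance $p_i$ is an unknown hyper-parameter.

Koochakzadeh and Pal [2, Theorem 2] proved that the Cramér-Rao Bound (CRB) for a nonzero $p_i$ is at least $2p_i^2$ in the real case and $p_i^2$ in the complex case. It therefore *saturates* as $M\to\infty$. In both cases the floor equals the variance of $|x_i|^2$. We show that this variance can be read off directly from the CRB by conditioning on $x_i$.

**Related Work.** Prasad and Murthy [3] derived CRBs for SBL. They found the value $2p_i^2$ both as a hybrid bound and as the limit of the marginalized bound for orthogonal dictionaries. The orthogonal case also appears in recent work on activity detection [4], where it is treated by explicit inversion. Pal and Vaidyanathan [5] determined when the marginalized bound exists. The proof for arbitrary dictionaries in [2] rests on a projection formula from [6] and on the Woodbury and Sherman-Morrison identities.

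Our ingredients are classical. The statistic we use is, up to a constant, the locally optimal quadratic estimator known from variance component estimation [7] and from cosmology [8]. Comparing a quadratic estimator with the one that observes the random effects directly is the idea behind Rao's MINQUE theory [9]. The covariance splitting in Section 3.2 is the one in Marzetta's interpretation of the Capon spectrum [10]. Our contribution is to combine these ideas into a direct proof of saturation. Section 4 compares it with other routes.

**Notations.** The $i$th column of $\mathbf{A}$ is $\mathbf{a}_i$. We write $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ for transpose, conjugate and conjugate transpose, and $\succeq$ for the positive semidefinite order. The matrix $\mathbf{A}_{\rm ca}$ has columns $\mathbf{a}_i^*\otimes\mathbf{a}_i=\mathrm{vec}(\mathbf{a}_i\mathbf{a}_i^H)$. We set $\eta_{\mathbb{R}}=1/2$ and $\eta_{\mathbb{C}}=1$.

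## 2. STATISTICAL MODEL

Let $\mathbf{x}\sim\mathbb{F}\mathcal{N}(\mathbf{0},\mathbf{P})$ and $\mathbf{w}\sim\mathbb{F}\mathcal{N}(\mathbf{0},\sigma_w^2\mathbf{I})$ be independent, and circularly symmetric when $\mathbb{F}=\mathbb{C}$. Here $\sigma_w^2>0$ is known, $\mathbf{P}=\mathrm{diag}(\mathbf{p})$, and $\mathcal{S}$ denotes the support of the nonnegative vector $\mathbf{p}$. The density of $\mathbf{y}$ is

$$f(\mathbf{y};\mathbf{p})\propto(\det\mathbf{R})^{-\eta_{\mathbb{F}}}\,e^{-\eta_{\mathbb{F}}\mathbf{y}^H\mathbf{R}^{-1}\mathbf{y}},\qquad \mathbf{R}=\mathbf{A}\mathbf{P}\mathbf{A}^H+\sigma_w^2\mathbf{I}. \tag{2}$$

A scalar $z\sim\mathbb{F}\mathcal{N}(0,v)$ has $\mathbb{E}|z|^4=3v^2$ if real and $2v^2$ if complex, so

$$\mathrm{Var}\,|z|^2=\eta_{\mathbb{F}}^{-1}v^2. \tag{3}$$

### 2.1. Review of the Marginalized Cramér-Rao Bound

The score is $\mathbf{s}=\nabla_{\mathbf{p}}\log f$, the Fisher Information Matrix (FIM) is $\mathbf{J}=\mathbb{E}[\mathbf{s}\mathbf{s}^T]$, and the marginalized CRB (MCRB) is $\mathbf{C}=\mathbf{J}^{-1}$. Since $\log f$ is a Hermitian form in $\mathbf{y}$ plus a term free of $\mathbf{y}$, so is every $s_i$.

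For any fixed polynomial $g$ in the real and imaginary parts of $\mathbf{y}$, we have the usual score identity

$$\frac{\partial}{\partial p_i}\mathbb{E}[g]=\int g\,\frac{\partial f}{\partial p_i}\,d\mathbf{y}=\mathbb{E}[g\,s_i]. \tag{4}$$

Differentiation under the integral is valid, even at $p_i=0$, because near $\mathbf{p}$ the matrix $\mathbf{R}$ remains positive definite and the integrand is dominated by a polynomial times a fixed Gaussian. Taking $g=1$ gives $\mathbb{E}[\mathbf{s}]=\mathbf{0}$.

The rank hypothesis of [2] serves only to ensure that $\mathbf{C}$ exists. That paper quotes this fact from [5], and we include a proof for completeness.

**Theorem 1.** [5] *If $\mathrm{rank}(\mathbf{A}_{\rm ca})=N$, then $\mathbf{J}$ is nonsingular.*

*Proof.* Suppose $\mathbf{b}\in\mathbb{R}^N$ and $\mathbf{b}^T\mathbf{J}\mathbf{b}=0$. Then the polynomial $\mathbf{b}^T\mathbf{s}$ vanishes almost everywhere, and hence identically. By (2), its quadratic part has the Hermitian matrix $\eta_{\mathbb{F}}\mathbf{R}^{-1}\mathbf{A}\,\mathrm{diag}(\mathbf{b})\mathbf{A}^H\mathbf{R}^{-1}$, which must be zero. Thus $\mathbf{A}_{\rm ca}\mathbf{b}=\mathrm{vec}(\mathbf{A}\,\mathrm{diag}(\mathbf{b})\mathbf{A}^H)=\mathbf{0}$, and $\mathbf{b}=\mathbf{0}$. □

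## 3. SATURATION OF THE MCRB BY CONDITIONING

We treat the two kinds of elements in turn.

(i) *Nonzero elements.* Conditioning on $x_i$ gives the main theorem of [2].

(ii) *Zero elements.* Conditioning on another Gaussian component of $\mathbf{y}$ along $\mathbf{a}_i$ gives the remaining bounds of [2].

### 3.1. Saturation for Nonzero Elements

**Theorem 2.** [2] *In the model (1)–(2), let $M$, $N$ and $\mathbf{A}$ be arbitrary subject to $\mathrm{rank}(\mathbf{A}_{\rm ca})=N$. Then*

$$[\mathbf{C}]_{ii}\ \ge\ \eta_{\mathbb{F}}^{-1}p_i^2,\qquad i\in\mathcal{S}.$$

*Proof.* Let $g=[\mathbf{C}\mathbf{s}]_i$. As a real linear combination of scores, $g$ has mean zero and the form $\mathbf{y}^H\mathbf{Q}\mathbf{y}+\kappa$ with $\mathbf{Q}$ Hermitian. Since $\mathbf{C}\mathbf{J}=\mathbf{I}$,

$$\mathrm{Var}\,g=[\mathbf{C}\mathbf{J}\mathbf{C}]_{ii}=[\mathbf{C}]_{ii},\qquad \mathbb{E}[g\,s_i]=[\mathbf{C}\mathbf{J}]_{ii}=1. \tag{5}$$

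Write $\mathbf{y}=\mathbf{a}_ix_i+\mathbf{r}$. The remainder $\mathbf{r}$ has mean zero and is independent of $x_i$, so

$$\mathbb{E}[g\mid x_i]=\alpha|x_i|^2+\beta, \tag{6}$$

where $\alpha=\mathbf{a}_i^H\mathbf{Q}\mathbf{a}_i$ and $\beta=\mathbb{E}[\mathbf{r}^H\mathbf{Q}\mathbf{r}]+\kappa$.

To find $\alpha$, hold the function $g$ fixed and vary $p_i$. The law of $\mathbf{r}$ does not change, so $\mathbb{E}[g]=\alpha p_i+\beta$ has slope $\alpha$. By (4) and (5), this slope is $1$.

Conditional expectation does not increase variance. Therefore

$$[\mathbf{C}]_{ii}=\mathrm{Var}\,g\ \ge\ \mathrm{Var}\,\mathbb{E}[g\mid x_i]=\mathrm{Var}\,|x_i|^2=\eta_{\mathbb{F}}^{-1}p_i^2. \qquad\square$$

**Remark 1.** *The proof identifies the gap exactly. Since $\mathbb{E}[g]=0$, we have $\mathbb{E}[g\mid x_i]=|x_i|^2-p_i$, and the law of total variance gives*

$$[\mathbf{C}]_{ii}=\eta_{\mathbb{F}}^{-1}p_i^2+\mathbb{E}\big[(p_i+g-|x_i|^2)^2\big].$$

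*The second term is the error with which $p_i+g$ reproduces the realized power $|x_i|^2$. The first is the fluctuation of that power about $p_i$, which further measurements of the same $\mathbf{x}$ cannot reduce.*

**Remark 2.** *The argument also gives the matrix inequality $\mathbf{C}\succeq\eta_{\mathbb{F}}^{-1}\mathbf{P}^2$. For $\mathbf{b}\in\mathbb{R}^N$, take $g=\mathbf{b}^T\mathbf{C}\mathbf{s}=\mathbf{y}^H\mathbf{Q}\mathbf{y}+\kappa$. The slope computation now gives $\mathbf{a}_j^H\mathbf{Q}\mathbf{a}_j=\mathbb{E}[g\,s_j]=b_j$ for every $j$. Given $|x_1|,\dots,|x_N|$, the cross terms in $g$ average to zero by sign symmetry, which leaves $\sum_jb_j|x_j|^2$ plus a constant. Hence $\mathbf{b}^T\mathbf{C}\mathbf{b}=\mathrm{Var}\,g\ge\eta_{\mathbb{F}}^{-1}\sum_jb_j^2p_j^2$.*

### 3.2. Lower Bounds for Zero Elements

**Theorem 3.** *Assume $\mathrm{rank}(\mathbf{A}_{\rm ca})=N$. For any index $i$ and any $v\ge0$ such that $\mathbf{R}\succeq v\,\mathbf{a}_i\mathbf{a}_i^H$,*

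$$[\mathbf{C}]_{ii}\ \ge\ \eta_{\mathbb{F}}^{-1}v^2.$$

*Proof.* Take $g$ as in the proof of Theorem 2. The identities $\mathrm{Var}\,g=[\mathbf{C}]_{ii}$ and $\mathbf{a}_i^H\mathbf{Q}\mathbf{a}_i=1$ hold for every $i$, with the slope taken from the right if $p_i=0$. The variance of $g$ depends only on the law of $\mathbf{y}$, so we may realize $\mathbf{y}$ as $\mathbf{a}_iz+\mathbf{r}$ with independent

$$z\sim\mathbb{F}\mathcal{N}(0,v),\qquad \mathbf{r}\sim\mathbb{F}\mathcal{N}(\mathbf{0},\mathbf{R}-v\,\mathbf{a}_i\mathbf{a}_i^H).$$

As in (6), $\mathbb{E}[g\mid z]$ equals $|z|^2$ plus a constant. Hence $\mathrm{Var}\,g\ge\mathrm{Var}\,|z|^2=\eta_{\mathbb{F}}^{-1}v^2$. □

The rank condition forces $\mathbf{a}_i\ne\mathbf{0}$. Both choices of $v$ below come from the inequality $\mathbf{I}\succeq\mathbf{a}_i\mathbf{a}_i^H/\|\mathbf{a}_i\|^2$.

#### 3.2.1. Normalized Dictionaries

Since $\mathbf{R}\succeq p_i\mathbf{a}_i\mathbf{a}_i^H+\sigma_w^2\mathbf{I}$, we may take $v=p_i+\sigma_w^2/\|\mathbf{a}_i\|^2$. For every $i$, this gives

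$$[\mathbf{C}]_{ii}\ \ge\ \eta_{\mathbb{F}}^{-1}\left(p_i+\frac{\sigma_w^2}{\|\mathbf{a}_i\|^2}\right)^2. \tag{7}$$

For $i\in\mathcal{S}$, this is the sharper intermediate bound in [2, Eq. (6)], which is attained when $\mathbf{A}^H\mathbf{A}=M\mathbf{I}$ [3, 4]. For $i\notin\mathcal{S}$ and $\|\mathbf{a}_i\|^2=c$, it reads $[\mathbf{C}]_{ii}\ge\eta_{\mathbb{F}}^{-1}\sigma_w^4/c^2$, which is [2, Theorem 3].

#### 3.2.2. Unnormalized Dictionaries

Suppose that all nonzero hyper-parameters equal $p$, and that the submatrix $\tilde{\mathbf{A}}$ of columns indexed by $\mathcal{S}$ has rank $M$. Let $\sigma_{\min}(\tilde{\mathbf{A}})$ be its smallest nonzero singular value. Then $\mathbf{R}\succeq\lambda\mathbf{I}$ with $\lambda=p\,\sigma_{\min}^2(\tilde{\mathbf{A}})+\sigma_w^2$. Taking $v=\lambda/\|\mathbf{a}_i\|^2$ gives

$$[\mathbf{C}]_{ii}\ \ge\ \eta_{\mathbb{F}}^{-1}\,\frac{\big(p\,\sigma_{\min}^2(\tilde{\mathbf{A}})+\sigma_w^2\big)^2}{\|\mathbf{a}_i\|^4}. \tag{8}$$

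This is the bound $(B_{z2})$ of [2]. It implies saturation whenever $\sigma_{\min}(\tilde{\mathbf{A}})/\|\mathbf{a}_i\|$ stays bounded away from zero, as in [2, Proposition 1].

## 4. COMPARISON WITH OTHER ARGUMENTS

The only published proof of Theorem 2 for arbitrary dictionaries that we know of is the one in [2]. It has three stages:

1. It takes from [5] a closed form for $\mathbf{J}$, whose diagonal reduces by Kronecker identities to $[\mathbf{J}]_{ii}=\eta_{\mathbb{F}}(\mathbf{a}_i^H\mathbf{R}^{-1}\mathbf{a}_i)^2$.
2. It obtains $[\mathbf{C}]_{ii}\ge1/[\mathbf{J}]_{ii}$ from the projection formula of [6].
3. It bounds $\mathbf{a}_i^H\mathbf{R}^{-1}\mathbf{a}_i$ using two matrix inversion identities.

Known results offer two ways to shorten that proof. First, stage 3 can be replaced by the characterization of $1/(\mathbf{a}_i^H\mathbf{R}^{-1}\mathbf{a}_i)$ as the largest $v$ with $\mathbf{R}\succeq v\,\mathbf{a}_i\mathbf{a}_i^H$ [10]. This still needs the closed form of stage 1 and the inequality of stage 2.

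Second, one can compute the Fisher information of $x_i$, invoke the data processing inequality for Fisher information [11], and finish with stage 2. Combining the hybrid bound of [3] with the general ordering of hybrid and marginal bounds (see [12]) is a version of this route. It shares our intuition, but it delegates the main comparison to a general theorem.

The proof in Section 3.1 evaluates no Fisher information, uses no comparison theorem for it, and does not pass through $[\mathbf{C}]_{ii}\ge1/[\mathbf{J}]_{ii}$. It needs the scalar moment (3), the score identity (4), and one inequality, $\mathrm{Var}\,g\ge\mathrm{Var}\,\mathbb{E}[g\mid x_i]$.

## 5. CONCLUSION

We proved the saturation theorem of Koochakzadeh and Pal, with its original hypotheses and constant, over both the real and complex fields. The MCRB for $p_i$ is the variance of a statistic whose conditional mean given $x_i$ is $|x_i|^2-p_i$, so it is at least the variance of $|x_i|^2$. Changing the variable on which we condition gives all of their other lower bounds.
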